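\documentclass{article}

\usepackage[english]{babel}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Maximal Inequality for Conformal Prediction\\ with E-Test Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) with e-test statistics divides a test score by the mean of $n$ exchangeable non-negative scores that include it. Balinsky and Balinsky showed that, for one fixed $n$, this ratio reaches $1/\alpha$ with probability at most $\alpha$. Under the same assumptions, we prove that it reaches $1/\alpha$ for \textit{some} $n\ge m$ with probability at most $\alpha+\alpha(1-\alpha)^m$. The second term is asymptotically sharp. With no restriction on $n$ the probability is at most $(1+1/e)\alpha$, and this constant is the best possible. For rational $\alpha\le1/2$ and a finite horizon $N$, the original bound $\alpha$ holds simultaneously for all $n\le N$ beyond a starting point of order $\log N$, and this order is necessary. The calibration size of the \textit{BB-predictor} can therefore be chosen after seeing the data, with no change to the predictor.
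\end{abstract}

\section{Introduction}

Background on CP can be found in \cite{VGS05, AB23}. We need only its basic setting, in which the non-conformity scores $L_1,\ldots,L_N$ are \textit{exchangeable}: every reordering of them has the same joint law. Since our calibration set is going to grow, we put the test score first. Thus $L_1$ is the test score, and $L_2,\ldots,L_n$ are the calibration scores available at time $n$.

Standard CP rejects a label when the rank-based p-value
\[
p_n=\frac{\#\{i\le n:\ L_i\ge L_1\}}{n}
\]
is at most $\alpha$. For non-negative scores one can use instead the \textit{e-test statistic}
\[
F_n=\frac{L_1}{S_n/n},\qquad S_n=L_1+\ldots+L_n ,
\]
where we set $0/0=0$. The BB-predictor of Balinsky and Balinsky rests on the following result.

\begin{lemma}[{\cite[Theorem 1]{BB24}}]\label{BB}
For exchangeable non-negative scores and a fixed $n$, we have $\E(F_n)\le 1$, with equality if $S_n>0$ almost surely. Consequently $P\{F_n\ge1/\alpha\}\le\alpha$ for all $\alpha>0$.
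\end{lemma}

The statistic $F_n$ is also known as the soft-rank e-value \cite[Section 1.7]{RW24}. It appears in conformal e-prediction \cite{Vov20} and in Monte Carlo testing \cite{DER26}, and optimal e-values for a fixed sample size are studied in \cite{KvM25}. When $\alpha n$ is an integer, a random ordering of $\alpha n$ ones and $n-\alpha n$ zeros attains the bound of Lemma~\ref{BB}. What can be improved is the event: the lemma gives no guarantee to a user who watches the prediction set and then decides whether to collect more calibration data.

Earlier work on sequential validity changes the procedure. Gauthier, Bach and Jordan \cite{GBJ25} multiply the statistics of separate batches, each with its own test point, and apply Ville's inequality. Scharfstein and Kuchibhotla \cite{SK26} obtain coverage at arbitrary random sample sizes for i.i.d.\ data, by raising the level of the sample quantile by an amount of order $\sqrt{(\log n)/n}$. High-probability guarantees for a growing calibration set are given in \cite{HZR26}. The setting closest to ours is that of Fischer and Ramdas \cite{FR24}. They compare one statistic with a growing exchangeable sample, and obtain exact validity from new test martingales built on the indicators of $\{L_i\ge L_1\}$.

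Here we keep both the statistic $F_n$ and the threshold $1/\alpha$, and we bound the maximum of $F_n$ over $n$. We know of no earlier maximal inequality for this sequence. Ville's inequality does not apply to it, and its conclusion is in fact false (Section~\ref{examples}). The next section gives the correct bound (Theorem~\ref{main}), and shows that over very long finite ranges of $n$ the bound $\alpha$ holds exactly (Theorem~\ref{finite}).

\section{Main Result}

Throughout, $0<\alpha<1$, the integers $m,N$ satisfy $1\le m\le N$, and $z_+=\max(z,0)$.

\begin{theorem}\label{main}
If $L_1,\ldots,L_N$ are exchangeable and non-negative, then
\[
P\Big\{\max_{m\le n\le N}F_n\ge 1/\alpha\Big\}\le\alpha+\alpha(1-\alpha)^m .
\]
\end{theorem}

The proof reduces to an urn with values in $[0,1]$ and mean $\alpha$. Given $L_1=x$, a supermartingale bounds the probability by $x$, apart from a remainder that arises when all the early scores are small. That remainder is controlled by the symmetry argument behind Lemma~\ref{BB}.

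Several devices are borrowed. The capping in Step~1 is the usual way of forming inclusion probabilities in survey sampling. For an urn of zeros and ones, the process in Step~2 is a hypergeometric likelihood ratio, a standard tool in sampling without replacement (compare \cite{WSR20}). Comparison with such urns by convexity goes back to \cite{Kem73}. We also use \textit{Maclaurin's inequality}: the product of $q$ draws without replacement from non-negative numbers with mean $\bar z$ has expectation at most $\bar z^{\,q}$.

\begin{proof}
Denote the event by $A$. Since $F_n\le n$, indices below $1/\alpha$ contribute nothing, so we may assume that $\alpha m\ge1$. In particular $m\ge2$.

\medskip\noindent\textit{Step 1: reduction to an urn with mean $\alpha$.}
After conditioning on the multiset of scores, $L_1,\ldots,L_N$ is a uniformly random ordering of fixed numbers $y_1,\ldots,y_N$. If at most $\alpha N$ of them are positive, then $P(A)\le P\{L_1>0\}\le\alpha$. Otherwise, by continuity, there is $b>0$ with $\sum_i\min(y_i/b,1)=\alpha N$. Replace each $y_i$ by $\min(y_i/b,1)$. If the old $L_1$ was at least $b$, the new $F_N$ equals $1/\alpha$. If it was less than $b$, no $F_n$ decreases. So $A$ can only grow, and we may assume that
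\begin{equation}\label{urn}
0\le y_i\le1,\qquad y_1+\ldots+y_N=\alpha N .
\end{equation}

In Steps 2--5 we condition on $L_1=x$, where $0<x<1$, and write $P_x$ and $\E_x$. Put
\[
\delta=1-x,\quad a=\alpha x,\quad J=\frac{(\alpha-a)N}{1-a},\quad j=\lceil J\rceil,\quad
c=\log\frac{1-a}{1-\alpha},\quad \theta=\min(1,c/2).
\]
Note that $0<J<\alpha N$. Call $n\in\{m,\ldots,N\}$ a \textit{crossing time} if $F_n\ge1/\alpha$, that is, if $S_n\le an$. At such a time
\[
\alpha N-an\le\alpha N-S_n\le N-n,
\]
which gives $n\le N-J$ and hence $n\le N-j$. We may assume that $m\le N-j$, since otherwise $P_x(A)=0$. For real $u\in[1/\alpha,N-J]$, both $N-u$ and $\alpha N-au$ are at least $J$, and so exceed $j-1$. In particular $\alpha N-x>j-1$.

\medskip\noindent\textit{Step 2: a supermartingale.}
The function $f(K)=\prod_{i=0}^{j-1}(K-i)_+$ is non-decreasing and convex. For $1\le n\le N-j$ set
\[
V_n=\frac{f(\alpha N-S_n)}{f(N-n)},\qquad M_n=\frac{V_n}{V_1}.
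\]
We claim that $M_n$ is a supermartingale. Suppose that $R\ge j+1$ values $z_1,\ldots,z_R$, with sum $K$, remain in the urn. Since $f(R-1)=f(R)(R-j)/R$, we must show that
\begin{equation}\label{step}
\sum_{l=1}^R f(K-z_l)\le(R-j)f(K).
\end{equation}
If $K\le j-1$, both sides vanish. If $K\ge j$, convexity gives
\[
f(K-z_l)\le(1-z_l)f(K)+z_lf(K-1)=f(K)(1-jz_l/K),
\]
and we sum over $l$. If $j-1<K<j$, the left side of \eqref{step} is a convex function on the polytope $\{z\in[0,1]^R:\sum_l z_l=K\}$, so it is largest at a vertex. A vertex has $j-1$ ones, one entry $K-j+1$ and $R-j$ zeros. There \eqref{step} is an equality, because $f(K-1)=f(j-1)=0$.

On $A$, let $\tau$ be the first crossing time. Optional stopping gives
\begin{equation}\label{stop}
\E_x(M_\tau\one_A)\le1 .
\end{equation}

\medskip\noindent\textit{Step 3: its size at a crossing time.}
For real $u\in[1/\alpha,N-J]$ define
\[
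\Lambda(u)=\log\frac{f(\alpha N-au)}{V_1\,f(N-u)} .
\]
At a crossing time, $\log M_n\ge\Lambda(n)$. At the left endpoint,
\begin{equation}\label{anchor}
\Lambda(1/\alpha)=\sum_{i=0}^{j-1}\log\frac{N-1-i}{N-1/\alpha-i}
\ge\sum_{i=0}^{j-1}\frac{1/\alpha-1}{N-1-i}
\ge\frac{1-\alpha}{\alpha}\int_0^J\frac{dv}{N-v}=\frac{1-\alpha}{\alpha}\,c .
\end{equation}
For $i\le v\le\min(i+1,J)$ we have $N-u-i\le N-v$ and
$\frac{J-i}{\alpha N-au-i}\ge\frac{J-i}{\alpha N-i}\ge\frac{J-v}{\alpha N-v}$. Therefore
\begin{align*}
\Lambda'(u)&=\sum_{i=0}^{j-1}\frac{(1-a)(J-i)}{(N-u-i)(\alpha N-au-i)}
\ge\int_0^J\frac{(1-a)(J-v)}{(N-v)(\alpha N-v)}\,dv\\
&=\int_0^J\Big(\frac1{N-v}-\frac a{\alpha N-v}\Big)dv=(1-a)c+a\log x .
\end{align*}
We simplify these bounds. From $\frac c2\coth\frac c2\ge1$ we get
\[
\frac{1-\alpha}{\alpha}\,c=\frac{\delta c}{e^c-1}\ge(1-\theta)\delta,\qquad
\frac{1-a}{\alpha}\,c=\frac{\delta c}{1-e^{-c}}\ge(1+\theta)\delta .
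\]
The trapezoid rule gives the first inequality below, and $z=\delta/x$ gives the second:
\begin{equation}\label{log}
\log(1+z)\le\frac12\Big(z+\frac z{1+z}\Big)\quad(z\ge0),\qquad
\log\frac1x\le\delta+\frac{\delta^2}{2x}.
\end{equation}
Hence $\delta+x\log x\ge\delta^2/2$, and $\Lambda'(u)\ge\alpha(\theta\delta+\delta^2/2)>0$. Write $t=\alpha n$. Integrating from $1/\alpha$ to $n$, we find that at every crossing time
\begin{equation}\label{size}
\log M_n\ge\delta+\frac{(t-1)\delta^2}{2}+\theta\delta(t-2).
\end{equation}

\medskip\noindent\textit{Step 4: the remainder.}
Put $s=S_n-x$ and $D_n=\delta(1-s)_+$. We show that at every crossing time
\begin{align}
1-xM_n&\le D_n,\label{rem1}\\
1-xM_n&\le D_n\Big(\frac{\delta}{2x}+\theta\,\one_{\{t<2\}}\Big).\label{rem2}
\end{align}
Let $r=\min(t-1,1/x)$. At a crossing time $s\le(t-1)x$, so
\[
1-D_n=x+\delta\min(1,s)\le x(1+\delta r).
\]
The number $z=\delta r$ satisfies $z/(1+z)\le\delta$ and $z=r\delta^2+rx\delta\le r\delta^2+\delta$. By \eqref{log}, $\log(1+z)\le\delta+(t-1)\delta^2/2$. Also $\log(1+z)\le(t-1)\delta$. The average of these two upper bounds, with weights $1-\theta$ and $\theta$, is at most the right side of \eqref{size}. Thus $M_n\ge1+\delta r$, which proves \eqref{rem1}.

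For $s\ge1$, \eqref{rem2} is the same as \eqref{rem1}. For $s<1$, \eqref{log} and \eqref{size} give
\[
1-xM_n\le-\log(xM_n)\le\frac{\delta^2}{2x}\big(1-(t-1)x\big)+\theta\delta(2-t).
\]
Both $1-(t-1)x$ and $2-t$ are at most $1-s$, and \eqref{rem2} follows.

\medskip\noindent\textit{Step 5: the remainder given the first $m$ scores.}
We claim that
\begin{equation}\label{wait}
\E_x\big((1-xM_\tau)_+\one_A\,\big|\,L_1,\ldots,L_m\big)\le\alpha F_mD_m .
\end{equation}
Put $w=1/(\alpha F_m)=S_m/(am)$. If $w\le1$, then $\tau=m$ and \eqref{wait} follows from \eqref{rem1}.

Let $w>1$. Every crossing time is at least $S_m/a$, hence at least $n_0=\lceil mw\rceil$, and we may assume that $n_0\le N$. Since $(v-y)_+\le v(1-y)$ for $v,y\in[0,1]$, on $A$ we have $D_\tau\le D_m\prod_{m<i\le n_0}(1-L_i)$. The values left after $m$ draws have mean $\mu=(\alpha N-S_m)/(N-m)$. By Maclaurin's inequality,
\begin{equation}\label{mac}
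\E_x(D_\tau\one_A\mid L_1,\ldots,L_m)\le D_m(1-\mu)^{n_0-m}\le D_m\,e^{-\mu m(w-1)} .
\end{equation}
If $S_m\le\alpha m$, then $\mu m\ge\alpha m\ge1$. The right side of \eqref{mac} is then at most $D_m/w$, and \eqref{rem1} gives \eqref{wait}.

It remains to treat $S_m>\alpha m$, which means $x>1/w$. From $S_m=amw\le aN$ we get $\mu\ge\alpha\delta$, so $\mu m\ge\delta$. By \eqref{rem2} and \eqref{mac}, it is enough to check that
\[
Cw\le e^{\delta(w-1)},\qquad\text{where}\quad C=\frac\delta{2x}+\theta\,\one_{\{\alpha mw<2\}} .
\]
Suppose that the indicator equals one. Then $w<2$, so $x>1/2$. Moreover $\alpha<1/w<x$ because $m\ge2$, and so
\[
\theta\le\frac c2\le\frac{\alpha\delta}{2(1-\alpha)}\le\frac\alpha2\le\frac1{2w}.
\]
Consequently, for all $x\ge1/2$,
\[
Cw\le\delta w+\tfrac12\le1+\delta(w-1)\le e^{\delta(w-1)} .
\]
For $x<1/2$ the indicator vanishes and $1/2<\delta<1$. Using $1/x<w$ and maximizing over $w$,
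\[
Cw\,e^{-\delta(w-1)}\le\frac{\delta w^2}2\,e^{-\delta(w-1)}\le\frac{2e^{\delta-2}}{\delta}\le4e^{-3/2}<1 .
\]
This proves \eqref{wait}.

\medskip\noindent\textit{Step 6: averaging.}
Let $W=\prod_{i\le m}(1-L_i)$, so that $D_m\le W$. On $A$ we have $1\le xM_\tau+(1-xM_\tau)_+$. Thus \eqref{stop} and \eqref{wait} give
\[
P_x(A)\le x+\alpha\,\E_x(F_mW),
\]
and this is trivially true for $x=0$ and $x=1$ as well. Now $\E(L_1)=\alpha$ by \eqref{urn}. Since $W$ is symmetric in $L_1,\ldots,L_m$,
\begin{equation}\label{sym}
\E(F_mW)=\sum_{i=1}^m\E\Big(\frac{L_i}{S_m}\,W\Big)\le\E(W).
\end{equation}
Finally, $\E(W)\le(1-\alpha)^m$ by Maclaurin's inequality.
\end{proof}

Indices below $\lceil1/\alpha\rceil$ contribute nothing, and $(1-\alpha)^{1/\alpha}\le1/e$. This gives a bound with no starting point.

\begin{corollary}\label{const}
For every finite or infinite exchangeable sequence of non-negative scores,
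\[
P\{F_n\ge1/\alpha\ \text{ for some } n\}\le(1+1/e)\,\alpha .
\]
\end{corollary}

Theorem~\ref{main} does not depend on the horizon $N$. When the horizon is taken into account, the extra term can be removed.

\begin{theorem}\label{finite}
Let $L_1,\ldots,L_N$ be exchangeable and non-negative.
\begin{itemize}
\item[(a)] If $\alpha m\ge3$, then
\[
P\Big\{\max_{m\le n\le N}F_n\ge1/\alpha\Big\}\le\alpha+\alpha\binom{N-\lfloor\alpha N\rfloor}{m}\Big/\binom Nm .
\]
\item[(b)] Suppose that $\alpha\le1/2$ and that the fractional part of $\alpha N$ does not lie in $(0,N^{-2})$. If $\alpha m\ge\max(30,\,3\log N)$, then
\[
P\Big\{\max_{m\le n\le N}F_n\ge1/\alpha\Big\}\le\alpha .
\]
\end{itemize}
\end{theorem}

For $m=N$ the extra term in (a) is zero, and we recover the inequality of Lemma~\ref{BB}. The condition on the fractional part in (b) holds whenever $\alpha$ is a fraction with denominator at most $N^2$.

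\begin{proof}
We keep the notation of the previous proof and assume \eqref{urn}. Put $D'_n=(1-S_n)_+$. At a crossing time, $1-D'_n\le x\min(t,1/x)$. Suppose that $\rho(x)\ge 0$ is chosen so that
\[
\min(t,1/x)\le\rho(x)M_n\quad\text{at every crossing time,}
\]
and set $\rho(0)=\rho(1)=1$. Then $1\le x\rho(x)M_\tau+D'_\tau$ on $A$. The derivation of \eqref{mac} applies to $D'$ without change, and $D'_m>0$ forces $S_m<1\le\alpha m$. So the cases $w\le 1$ and $S_m\le\alpha m$ of Step~5 give $\E_x(D'_\tau\one_A)\le\alpha\E_x(F_mD'_m)$. Using \eqref{stop}, and \eqref{sym} with $D'_m$ in place of $W$, we obtain
\begin{equation}\label{rho}
P(A)\le\frac1N\sum_{i=1}^Ny_i\,\rho(y_i)+\alpha\,\E(1-S_m)_+ .
\end{equation}
In both parts $t\ge3$, so \eqref{size} gives $\log M_n\ge\delta+(t-1)\delta^2/2$.

\medskip\noindent(a) We check that $\rho=1$ is allowed. The function $\delta+\delta^2+\log(1-\delta)$ vanishes at $0$, increases up to $1/2$, then decreases, and equals $10/9-\log3>0$ at $2/3$. Hence $M_n\ge1/x$ when $x\ge1/3$. When $x<1/3$, let $v=\min(t,1/x)\ge3$. Then $\delta\ge1-1/v$, so
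\[
\log M_n-\log v\ge1-\frac1v+\frac{(v-1)^3}{2v^2}-\log v .
\]
The right side equals $10/9-\log3$ at $v=3$, and its derivative is $(v^2-1)(v-2)/(2v^3)>0$. Thus $M_n\ge v$.

The quantity $\E(1-S_m)_+$ is convex in $(y_1,\ldots,y_N)$, so it is largest at a vertex of the polytope \eqref{urn}. A vertex has $\lfloor\alpha N\rfloor$ ones, and $(1-S_m)_+$ vanishes unless the first $m$ draws miss all of them. Now (a) follows from \eqref{rho}.

\medskip\noindent(b) Here $t\ge30$ and $N\ge60$. For $0<x\le1/2$ we have $\log M_n\ge(t+3)/8\ge\log(2t)$, so we can take $\rho(x)=1/2$.

Let $1/2<x<1$, so that $\log(1/x)\le\delta+\delta^2$. If $\delta\ge1/(2N)$, then $\log(xM_n)\ge13\delta^2\ge3/N^2$. If $\delta<1/(2N)$, we use the term $i=0$ of \eqref{anchor}. As $\alpha\le1/2$, it gives $\log M_n\ge\Lambda(1/\alpha)\ge1/N$, and so
\[
\log(xM_n)\ge\frac1{2N}-\frac1{4N^2}\ge\frac3{N^2}.
\]
In both cases we can take $\rho(x)=1-N^{-2}$.

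Since $\E(1-S_m)_+\le\E(W)\le e^{-\alpha m}\le N^{-3}$, inequality \eqref{rho} yields
\[
N\big(P(A)-\alpha\big)\le\frac1{2N^2}-\sum_{i=1}^Ny_i\big(1-\rho(y_i)\big).
\]
If some $y_i$ lies in $(1/2,1)$, its term alone is at least $1/(2N^2)$, and we are done. Otherwise, let $\sigma$ be the sum of those $y_i$ that are at most $1/2$. Then $\alpha N-\sigma$ is an integer, so either $\sigma\ge N^{-2}$ or $\sigma=0$. In the first case the sum above equals $\sigma/2\ge1/(2N^2)$. In the second case every $y_i$ is $0$ or $1$, and $P(A)\le P\{L_1=1\}=\alpha$.
\end{proof}

To turn these results into prediction sets, let $n>1/\alpha$ and solve $F_n\ge1/\alpha$ for the test score. The inequality holds exactly when $L_1>0$ and
\[
L_1\ge T_n:=\frac{L_2+\ldots+L_n}{\alpha n-1}.
\]
This $T_n$ is the threshold of the BB-predictor with $n-1$ calibration scores. A user may therefore keep the smallest threshold seen so far.

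\begin{corollary}[running BB-predictor]\label{running}
For exchangeable non-negative scores and $m>1/\alpha$,
\[
P\Big\{L_1>\min_{m\le n\le N}T_n\Big\}\le\alpha+\alpha(1-\alpha)^m .
\]
The same bound holds for $P\{L_1>T_\nu\}$, where $\nu$ is any random index in $\{m,\ldots,N\}$. Under the conditions of Theorem~\ref{finite}(b), both probabilities are at most $\alpha$.
\end{corollary}

We next test these bounds on explicit exchangeable sequences, and compare them with the behaviour of the rank-based rule.

\section{Examples and Results}\label{examples}

\subsection{A growing calibration set with e-test statistics}

Let $Q(\alpha,m)$ be the supremum of the probability in Theorem~\ref{main} over all $N\ge m$ and all exchangeable non-negative scores.

\begin{proposition}\label{sharp}
If $\alpha m>1$, then
\[
\frac1{\alpha m}\le\frac{Q(\alpha,m)-\alpha}{\alpha(1-\alpha)^m}\le1 .
\]
The middle ratio tends to $1$ both as $\alpha m\downarrow1$ and as $\alpha m\to\infty$. The constant $1+1/e$ in Corollary~\ref{const} cannot be lowered.
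\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{main}. For the lower bounds, take an urn with $K=\lceil\alpha N\rceil-1$ ones and $N-K$ tiny values, whose total is less than $\alpha N-K$. If $L_1=1$, then $F_N\ge1/\alpha$.

First let the tiny values be $\eta,\eta^2,\ldots,\eta^{N-K}$. Suppose that the first $m$ draws are all tiny and that $L_1$ is the largest of them. Then $F_m\ge(1-\eta)m\ge1/\alpha$ for small $\eta$. Hence
\begin{equation}\label{lower}
P(A)\ge\frac KN+\frac1m\binom{N-K}{m}\Big/\binom Nm .
\end{equation}
Letting $N\to\infty$ gives $Q(\alpha,m)\ge\alpha+(1-\alpha)^m/m$. With $\alpha=1/(m-1)$ and $m\to\infty$, this lower bound divided by $\alpha$ tends to $1+1/e$.

Next fix $0<\varepsilon<1$ and put $q=(1-\varepsilon)\alpha$. Let $\lfloor q(N-K)\rfloor$ of the tiny values equal $\eta$, and let the others be zero. Now $F_m\ge1/\alpha$ if the first $m$ draws are all tiny, $L_1=\eta$, and at most $\alpha m$ of these draws equal $\eta$. Letting $N\to\infty$,
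\[
Q(\alpha,m)\ge\alpha+(1-\alpha)^m\,q\,P\{\mathrm{Bin}(m-1,q)\le\alpha m-1\}.
\]
When $\varepsilon\alpha m>1$, Chebyshev's inequality bounds the last probability from below by $1-\alpha m/(\varepsilon\alpha m-1)^2$. Let $\alpha m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

Inequality \eqref{lower} also explains two of the conditions in Theorem~\ref{finite}(b). For $m\le(1-\alpha)N$, its right side is at least
\[
\alpha-\frac1N+\frac{(1-\alpha-m/N)^m}{m}.
\]
Fix $\alpha$ and $\kappa<1/\log\frac1{1-\alpha}$. For large $N$ this expression exceeds $\alpha$ whenever $1/\alpha<m\le\kappa\log N$, so a starting point of order $\log N$ is necessary. For fixed $N$, $K$ and $N/K\le m\le N-K$, the right side of \eqref{lower} also exceeds $\alpha$ when $\alpha$ is just above $K/N$. So some condition on the fractional part of $\alpha N$ is needed too.

The MNIST experiment of \cite{BB24} uses $\alpha=0.05$ and $5000$ calibration scores, so $N=5001$. For these values, the probability that $F_n$ reaches $20$ at some time from $m$ onwards is at most
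\begin{itemize}
\item $0.0684$ for $m=1$, by Corollary~\ref{const};
\item $0.050002$ for $m=200$, by Theorem~\ref{main};
\item $0.05$ for $m=600$, by Theorem~\ref{finite}(b).
\end{itemize}
The first two bounds remain valid however many further scores are collected.

\subsection{A growing calibration set with p-value statistics}

The unmodified rank-based rule loses much more of its guarantee.

\begin{proposition}
Let $L_1,L_2,\ldots$ be i.i.d.\ with a continuous distribution, and let $k=\alpha m$ be an integer. Then
\[
P\{p_n\le\alpha\ \text{ for some } n\ge m\}\ge\alpha+\alpha(1-\alpha)\,P\{\mathrm{Bin}(m,\alpha)=k\}.
\]
\end{proposition}

\begin{proof}
We may take $U_i=1-L_i$ to be uniform on $[0,1]$. Then $p_n\to U_1$ almost surely, so the event occurs when $U_1<\alpha$. Let $B$ be the $k$-th smallest of $U_2,\ldots,U_m$. The event also occurs, at $n=m$, when $U_1<B$. Its probability is therefore at least $\E\max(\alpha,B)=\alpha+\E(B-\alpha)_+$. The variable $B$ has density $\frac{k(m-k)}{m}\binom mk v^{k-1}(1-v)^{m-k-1}$, and
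\[
(v-\alpha)\,v^{k-1}(1-v)^{m-k-1}=-\frac1m\,\frac{d}{dv}\big(v^k(1-v)^{m-k}\big).
\]
Integrating over $[\alpha,1]$ gives the result.
\end{proof}

For fixed $\alpha$, Stirling's formula shows that this lower bound on the excess is asymptotic to $\sqrt{\alpha(1-\alpha)/(2\pi m)}$. For $\alpha=0.05$ and $m=200$ the error probability of the rank-based rule exceeds $0.056$, against at most $0.050002$ for the BB-predictor. This comparison concerns validity only. At a fixed $n$, the rank-based prediction set is usually the smaller one.

\section{Conclusion}

The coverage bound of \cite{BB24} extends from one calibration size to all sizes at once, under exchangeability and non-negativity alone. Monitoring from time $m$ onwards adds at most $\alpha(1-\alpha)^m$ to the error probability. Monitoring from the very beginning multiplies the bound by at most $1+1/e$. For rational $\alpha\le1/2$ there is no loss at all over a range of sizes that is exponentially long in $\alpha m$.

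Urns with a proportion close to $\alpha$ of large scores show that the extra term is asymptotically sharp, that $1+1/e$ is optimal, and that a logarithmic starting point cannot be avoided. For the rank-based rule the excess is at least of order $m^{-1/2}$. Stability under a data-dependent calibration size is thus a quantitative advantage of e-test statistics in CP.

\end{document}
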